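\documentclass[preprint,1p,times,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{A sharp uniqueness condition and perturbation analysis for the matrix equation $X-A^*X^{-p}A=Q\;(p>1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The equation $X-A^*X^{-p}A=Q$ is studied for $p>1$ and positive definite $Q$. If
\[
\|A\|^2\le \frac{p^p}{(p-1)^{p+1}}\,\lambda_{\min}^{p+1}(Q),
\]
it is shown to have exactly one positive definite solution, and the basic fixed point iteration converges to this solution from every positive definite starting matrix. The constant is the best possible for every $p>1$ and every order $n\ge2$. When the inequality is strict, the optimal worst-case linear rate of convergence is found, and an explicit Lipschitz perturbation bound and a condition number are derived. When equality is allowed, the error after $k$ steps is $O(k^{-1/2})$ and a perturbation bound of H\"older exponent $1/3$ holds. Neither exponent can be improved.
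\end{abstract}

\begin{keyword}
matrix equation \sep positive definite solution \sep uniqueness \sep Thompson metric \sep perturbation bound \sep condition number
\end{keyword}
\end{frontmatter}

\section{Introduction}
This paper deals with the Hermitian positive definite solutions of
\begin{equation}\label{eq}
X-A^*X^{-p}A=Q,
\end{equation}
where $A\neq0$ is an $n\times n$ complex matrix, $Q$ is positive definite and $p>0$, and with the iteration
\begin{equation}\label{iter}
X_0>0,\qquad X_{k+1}=F(X_k),\qquad F(Y)=Q+A^*Y^{-p}A .
\end{equation}
For $p=1$, Eq.~(\ref{eq}) is closely related to the discrete Riccati equation of filtering and control.

For $0<p\le1$ there is always exactly one positive definite solution; see \cite{FL} for $p=1$ and \cite{LZ} for $p<1$. For $p>1$ the map $Y\mapsto Y^{-p}$ no longer reverses the order, and uniqueness can fail. The exponent $p=2$ was treated in \cite{IHM,Zh,CX}, and integer exponents in \cite{HI}. In particular, Cheng and Xu \cite{CX} proved uniqueness for $p=2$, $Q=I$ and $\|A\|<1$. For general $p>1$, uniqueness is known when
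\begin{equation}\label{old1}
p\|A\|^2<\lambda_{\min}^{p+1}(Q);
\end{equation}
see \cite[Lemma 4.1]{Li}, where this is quoted from earlier work. Li \cite{Li} derived a perturbation bound and a condition number under (\ref{old1}). Put
\[
\overline\kappa=\|A\|^2,\qquad \underline\kappa=\lambda_{\min}(A^*A),\qquad \kappa_p=\frac{p^p}{(p-1)^{p+1}} .
\]
Li also proved \cite[Theorem 3.2]{Li} that the solution is unique if, with $y=(p\overline\kappa)^{1/(p+1)}$,
\begin{equation}\label{old2}
\bigl(y-\lambda_{\min}(Q)\bigr)\Bigl(\lambda_{\max}(Q)+\frac yp\Bigr)^p<\underline\kappa\le\overline\kappa<\kappa_p\,\lambda_{\max}(Q)\lambda_{\min}^p(Q).
\end{equation}
The lower bound on $\underline\kappa$ is restrictive: for singular $A$ it forces (\ref{old1}).

Our main result is that uniqueness and global convergence of (\ref{iter}) follow from the single inequality
\begin{equation}\label{new}
\|A\|^2\le\kappa_p\,\lambda_{\min}^{p+1}(Q).
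\end{equation}
Each of the three conditions above implies (\ref{new}). For $p=2$ and $Q=I$ it reads $\|A\|\le2$. For $n\ge3$, it is the weakest sufficient condition that can be expressed through the extreme eigenvalues of $Q$ and $A^*A$, although it is not necessary for an individual equation. To our knowledge the optimal bound was not known before, even for $p=2$ and $Q=I$.

The Thompson metric \cite{Th} is an established tool for matrix equations built from monotone maps \cite{LL,DPD}, and so is the estimation of contraction rates by differentiation along paths \cite{Nu,GQ}. We also use the result of Bhatia and Holbrook \cite{BH} and Bhatia and Sano \cite{BS} on the signature of the Loewner matrices of $x^p$, $1<p<2$. The new step is to apply the metric to $X-\sigma I$ and $X^{-p}+bI$. For suitable shifts $\sigma$ and $b$, the map from the first matrix to the second does not increase distances, in spite of the lack of monotonicity.

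Section 2 contains the auxiliary lemmas. In Section 3 we prove the uniqueness theorem and its sharpness. Residual and perturbation bounds are obtained in Section 4, and the condition number in Section 5. Section 6 extends the uniqueness theorem to equations with several terms, and Section 7 compares the constants on examples.

Throughout, $\mathcal H^{n\times n}$ is the space of Hermitian matrices with the Loewner order, and $\pm H\le G$ means $-G\le H\le G$. The spectral and Frobenius norms are written $\|\cdot\|$ and $\|\cdot\|_F$, the entrywise product is $\circ$, and $F^k$ is the $k$th iterate of $F$. Constants depending only on $p$ are denoted by $C_p$. We fix a number $q>0$ with $Q\ge qI$; the best choice is $q=\lambda_{\min}(Q)$. Let $x_*$ be the positive root of the scalar equation $x=q+\overline\kappa x^{-p}$, and set
\[
\rho_0=\frac{p\overline\kappa}{q^{p+1}},\qquad \rho_*=\frac{p\overline\kappa}{x_*^{p+1}}=p\Bigl(1-\frac q{x_*}\Bigr).
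\]
Then $0<\rho_*<\min\{p,\rho_0\}$, and elimination of $x_*$ gives
\begin{equation}\label{kr}
\overline\kappa=\frac{\rho_*\,p^p}{(p-\rho_*)^{p+1}}\,q^{p+1}.
\end{equation}
The right side increases strictly with $\rho_*$. So for $p>1$ we have $\rho_*\le1$ if and only if $\overline\kappa\le\kappa_pq^{p+1}$, and likewise for the strict inequalities. For $p\le1$ we always have $\rho_*<1$.

\section{Preliminaries}
The Thompson metric on the positive definite matrices is
\[
d(U,V)=\max_{\|\xi\|=1}\bigl|\log\xi^*U\xi-\log\xi^*V\xi\bigr|=\bigl\|\log(U^{-1/2}VU^{-1/2})\bigr\| .
\]
For $X,Y>\sigma I$ we write $d_\sigma(X,Y)=d(X-\sigma I,Y-\sigma I)$. The first two lemmas are standard.

\begin{lemma}\label{thompson}
Let $U,V,U_i,V_i$ be positive definite.
\begin{enumerate}
\item[(i)] If $C\ge0$, then
$d\bigl(C+\sum_iA_i^*U_iA_i,\;C+\sum_iA_i^*V_iA_i\bigr)\le\max_i d(U_i,V_i)$,
provided the two matrices on the left are positive definite.
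\item[(ii)] If $U,V\ge aI$ with $a>0$, then $d(U,V)\le\|U-V\|/a$.
\item[(iii)] There is a smooth path $U(\tau)>0$, $0\le\tau\le1$, from $U$ to $V$ with $\pm U'(\tau)\le d(U,V)\,U(\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) holds because $d(U,V)\le\delta$ means $e^{-\delta}V\le U\le e^\delta V$. Part (ii) holds because the logarithm has Lipschitz constant $1/a$ on $[a,\infty)$. For (iii), take $U(\tau)=U^{1/2}e^{\tau W}U^{1/2}$ with $W=\log(U^{-1/2}VU^{-1/2})$.
\end{proof}

For $X>0$ and $H\in\mathcal H^{n\times n}$, let $\mathbf L_XH=-\frac{d}{d\tau}(X+\tau H)^{-p}\big|_{\tau=0}$.

\begin{lemma}[\cite{Bh,HJ}]\label{DK}
\leavevmode
\begin{enumerate}
\item[(i)] (Daleckii--Krein formula) If $X=\mathrm{diag}(x_1,\dots,x_n)>0$, then $\mathbf L_XH=[L(x_i,x_j)]\circ H$, where
\[
L(x,y)=\frac{x^{-p}-y^{-p}}{y-x},\qquad L(x,x)=px^{-p-1}.
\]
\item[(ii)] (Schur product theorem) If $P\ge0$ and $G\ge0$, then $P\circ G\ge0$.
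\item[(iii)] If $0<a<1$ and $x>0$, then $x^{-a}=\frac{\sin a\pi}{\pi}\int_0^\infty(x+\lambda)^{-1}\lambda^{-a}\,d\lambda$.
\end{enumerate}
\end{lemma}

For $x>0$ define $\omega(x)=px^{-p-1}N(x)$, where $N(1)=1$ and
\[
N(x)=\begin{cases}
1,&0<p\le1,\\[1mm]
1+\dfrac{(p^2-1)(x-1)^2}{6x},&1<p<2,\\[3mm]
\dfrac{\sinh(p\log x)}{p\log x},&p\ge2 .
\end{cases}
\]
Note that $N\ge1$. The next lemma is our substitute for monotonicity.

\begin{lemma}\label{der}
Let $\sigma>0$, $X>\sigma I$ and $\pm H\le\delta(X-\sigma I)$. Then
$\pm\mathbf L_XH\le\delta\,\omega(X)(X-\sigma I)$.
\end{lemma}
\begin{proof}
Call a kernel $P(x,y)$ on $(0,\infty)$ positive if all matrices $[P(x_i,x_j)]$ are positive semidefinite. Kernels $g(x)g(y)$ with $g$ real are positive, and so are sums, integrals and products of positive kernels. It suffices to find positive kernels $P_+,P_-$ with
\begin{equation}\label{split}
L=P_+-P_-,\qquad P_+(x,x)+P_-(x,x)\le\omega(x).
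\end{equation}
Indeed, take $X$ diagonal, evaluate the kernels at its eigenvalues, and put $G=\delta(X-\sigma I)$. Since $G\ge0$ is diagonal, Lemma \ref{DK} gives
\[
\pm\mathbf L_XH=\pm(P_+\circ H-P_-\circ H)\le(P_++P_-)\circ G\le\omega(X)G .
\]

\emph{Case $0<p\le1$.} The kernel $L$ is itself positive. This follows from Lemma \ref{DK}(iii) if $p<1$, and from $L(x,y)=1/(xy)$ if $p=1$. Take $P_-=0$.

\emph{Case $1<p<2$.} Write $L(x,y)=(xy)^{-p}M(x,y)$ with $M(x,y)=(x^p-y^p)/(x-y)$. We need an explicit form of the fact that $M$ is conditionally negative definite \cite{BS}. By Lemma \ref{DK}(iii) with $a=2-p$, there is a positive measure $\nu$ with $x^p=\int x^2(x+\lambda)^{-1}d\nu(\lambda)$. Hence
\[
M(x,y)=\int\bigl(1-a_\lambda(x)a_\lambda(y)\bigr)d\nu(\lambda),\qquad a_\lambda(x)=\frac{\lambda}{x+\lambda}.
\]
Put $w(x)=M(x,1)$, so that $w(1)=p$. Then
\[
\frac{w(x)w(y)}p-M(x,y)=\frac{(w(x)-p)(w(y)-p)}p+\int\bigl(a_\lambda(x)-a_\lambda(1)\bigr)\bigl(a_\lambda(y)-a_\lambda(1)\bigr)d\nu(\lambda).
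\]
Therefore $P_+(x,y)=(xy)^{-p}w(x)w(y)/p$ and $P_-=P_+-L$ are positive. For $s=\log x\ne0$,
\[
P_+(x,x)+P_-(x,x)=px^{-p-1}\bigl(2h(p^2)-1\bigr),\qquad h(t)=\frac{\cosh(s\sqrt t)-1}{t(\cosh s-1)}.
\]
The function $h$ is a power series in $t$ with nonnegative coefficients, so it is convex for $t>0$. Also $h(1)=1$ and $h(4)=1+\frac12(\cosh s-1)$. Thus
\[
2h(p^2)-1\le1+\frac{p^2-1}3(\cosh s-1)=N(x).
\]
This proves (\ref{split}) for $x\neq1$, and by continuity for $x=1$.

\emph{Case $p\ge2$.} The kernel
\[
\ell(x,y)=\frac{\log x-\log y}{x-y}=\int_0^\infty\frac{d\lambda}{(x+\lambda)(y+\lambda)}
\]
is positive, and $\ell(x,x)=1/x$. With $r=p\log x$ and $r'=p\log y$,
\[
L(x,y)=p(xy)^{-p/2}\ell(x,y)\int_0^1\Bigl(\cosh\frac{vr}2\cosh\frac{vr'}2-\sinh\frac{vr}2\sinh\frac{vr'}2\Bigr)dv .
\]
The two products in the integrand define positive kernels $P_+$ and $P_-$. The sum of their diagonal values is $px^{-p-1}\int_0^1\cosh(vr)\,dv=\omega(x)$.
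\end{proof}

We also need a scalar inequality. Put $E(x)=x^{p+1}-(p+1)x+p$. By convexity, $E(x)\ge0$ for $x>0$.

\begin{lemma}\label{scalar}
Let $p>1$, $c=\frac{p-1}{p+1}$ and
\[
D(x)=E(x)-p\bigl(N(x)-1\bigr)\Bigl(\frac xc-1\Bigr).
\]
There is $\gamma_0>0$, depending only on $p$, such that $x^{-p-1}D(x)\ge\gamma_0(x^{-p}-1)^2$ for all $x\ge c$.
\end{lemma}
\begin{proof}
We claim that
\begin{equation}\label{Dlow}
D(x)\ge\tfrac1{96}\,x\,(p\log x)^2,\qquad x>0.
\end{equation}
Granting this, the quotient $x^{-p-1}D(x)/(x^{-p}-1)^2$ is continuous and positive on $[c,\infty)\setminus\{1\}$. Its lower limit at $1$ is at least $1/96$. It tends to $1$ at infinity, because $N(x)=o(x^p)$. So its infimum $\gamma_0$ is positive.

Let $1<p<2$. Taylor's formula gives
\[
E(x)=p(p+1)(x-1)^2\int_0^1(1-v)(1-v+vx)^{p-1}dv .
\]
Put $t=(p-1)(1-1/x)$. Then $(1-v+vx)^{p-1}\ge x^{v(p-1)}\ge1+v(p-1)\log x\ge1+vt$. Hence
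\[
E(x)\ge\frac{p(p+1)}6(x-1)^2(3+t),\qquad p\bigl(N(x)-1\bigr)\Bigl(\frac xc-1\Bigr)=\frac{p(p+1)}6(x-1)^2(2+t).
\]
So $D(x)\ge p(p+1)(x-1)^2/6$, and (\ref{Dlow}) follows from
\begin{equation}\label{log}
(x-1)^2=4x\sinh^2(\tfrac12\log x)\ge x\log^2x .
\end{equation}

Let $p\ge2$. Put $\varepsilon=1/p\le\frac12$, $r=p\log x$, $S=N(x)=\sinh r/r$ and $\psi=(e^{-\varepsilon r}-1+\varepsilon r)/\varepsilon$. Since $p(1-1/x)=r-\psi$,
\[
\frac{D(x)}x=e^r-1-S(r-\psi)-\frac{2(S-1)}{1-\varepsilon}=\cosh r-1-\frac{2(S-1)}{1-\varepsilon}+S\psi .
\]
The terms with $j\ge2$ in the following series are nonnegative, so
\[
(1-\varepsilon)(\cosh r-1)-2(S-1)=\sum_{j\ge1}\frac{(1-\varepsilon)(2j+1)-2}{(2j+1)!}\,r^{2j}\ge\frac{1-3\varepsilon}6\,r^2 .
\]
By convexity of the exponential function,
\begin{align*}
\psi&=\varepsilon r^2\int_0^1(1-v)e^{-\varepsilon rv}dv\ge\frac{\varepsilon r^2}2e^{-\varepsilon r/3}\ge\frac{\varepsilon r^2}2e^{-|r|/6},\\
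S&\ge\cosh\frac r2\ge\frac34\Bigl(\frac23e^{|r|/2}+\frac13e^{-|r|/2}\Bigr)\ge\frac34e^{|r|/6}.
\end{align*}
Consequently
\[
(1-\varepsilon)\frac{D(x)}x\ge\Bigl(\frac{1-3\varepsilon}6+\frac{3\varepsilon(1-\varepsilon)}8\Bigr)r^2=\frac{4-3\varepsilon-9\varepsilon^2}{24}\,r^2\ge\frac{r^2}{96},
\]
which gives (\ref{Dlow}).
\end{proof}

\section{A sharp condition for the existence of a unique solution of $X-A^*X^{-p}A=Q$}
The results of this section rest on a metric estimate for the inverse power. For $\sigma>0$ and $0\le\rho<p$ put
\[
\mu(\rho,\sigma)=\Bigl(\frac{p-\rho}{p+1}\Bigr)^{p+1}\sigma^{-p}.
\]

\begin{lemma}\label{key}
Let $p>0$, $\sigma>0$, $X,Y>\sigma I$ and $\delta=d_\sigma(X,Y)$.
\begin{enumerate}
\item[(i)] $\|X^{-p}-Y^{-p}\|\le\mu(0,\sigma)\,\delta$.
\item[(ii)] Let $0<\rho\le1$, $\rho<p$, $b=\mu(\rho,\sigma)/\rho$ and $\delta'=d(X^{-p}+bI,Y^{-p}+bI)$. Then $\delta'\le\rho\delta$.
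\item[(iii)] If $\rho=1<p$ in (ii), then $\delta'+\gamma(\delta')^3\le\delta$, where $\gamma>0$ depends only on $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i) put $\rho=0$. Replacing $(X,Y,\sigma)$ by $(tX,tY,t\sigma)$ with $t>0$ leaves $\delta$ unchanged and multiplies $X^{-p}$, $Y^{-p}$ and $\mu$ by $t^{-p}$. So we may assume that $\sigma=(p-\rho)/(p+1)$, and then $\mu(\rho,\sigma)=\sigma$. For this $\sigma$ we have $\rho x+\sigma x^{p+1}-p(x-\sigma)=\sigma E(x)$, whence
\begin{equation}\label{id}
\rho x^{-p}+\sigma-\omega(x)(x-\sigma)=\sigma x^{-p-1}\Bigl[E(x)-p\bigl(N(x)-1\bigr)\Bigl(\frac x\sigma-1\Bigr)\Bigr].
\end{equation}
If $p\le1$, the bracket equals $E(x)$. If $p>1$, it is at least $D(x)$, because $\sigma\ge c$ and $N\ge1$. In both cases it is nonnegative for $x>\sigma$.

By Lemma \ref{thompson}(iii) there is a path $X(\tau)>\sigma I$ from $X$ to $Y$ with $\pm X'(\tau)\le\delta(X(\tau)-\sigma I)$. Fix a unit vector $\xi$ and let $z(\tau)=\xi^*X(\tau)^{-p}\xi$. Lemma \ref{der} and (\ref{id}) give
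\[
|z'(\tau)|\le\delta\,\xi^*\omega(X(\tau))\bigl(X(\tau)-\sigma I\bigr)\xi\le\delta\bigl(\rho z(\tau)+\sigma\bigr).
\]
For $\rho=0$ this says $|z'|\le\sigma\delta$, and for $\rho>0$ it says $|(\log(z+b))'|\le\rho\delta$. Integrating and maximizing over $\xi$ proves (i) and (ii).

In (iii) we have $\sigma=b=c$, and the bracket in (\ref{id}) is $D(x)$. Since $\xi^*(X(\tau)^{-p}-I)^2\xi\ge(z-1)^2$, Lemma \ref{scalar} improves the last estimate to
\[
|z'|\le\delta\bigl(z+c-c\gamma_0(z-1)^2\bigr).
\]
Let $\phi=\log\frac{z+c}{1+c}$. Inequality (\ref{log}) at $x=e^\phi$ gives $(z-1)^2\ge(z+c)\phi^2$. Hence $|\phi'|\le\delta(1-c\gamma_0\phi^2)$, and so $|(1+c\gamma_0\phi^2)\phi'|\le\delta$. The differences $\phi(1)-\phi(0)$ and $\phi(1)^3-\phi(0)^3$ have the same sign, so integration yields
\[
|\phi(1)-\phi(0)|+\frac{c\gamma_0}3\,|\phi(1)^3-\phi(0)^3|\le\delta .
\]
Now use $|u^3-v^3|\ge|u-v|^3/4$ and maximize over $\xi$. This proves (iii) with $\gamma=c\gamma_0/12$.
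\end{proof}

We first deduce a criterion in the form of a matrix inequality.

\begin{theorem}\label{LMI}
Let $0<\sigma<\lambda_{\min}(Q)$, $0<\rho\le1$ and $\rho<p$. Suppose that
\begin{equation}\label{lmi}
\sigma I+\frac{\mu(\rho,\sigma)}{\rho}\,A^*A\le Q .
\end{equation}
Then Eq.~(\ref{eq}) has exactly one positive definite solution $X$, and (\ref{iter}) converges to $X$ for every $X_0>0$. For all $Y,Z>\sigma I$,
\begin{equation}\label{contr}
d_\sigma(F(Y),F(Z))\le\rho\,d_\sigma(Y,Z).
\end{equation}
If $\rho=1$, then moreover
\begin{equation}\label{cubic}
d_\sigma(F(Y),F(Z))+\gamma\,d_\sigma(F(Y),F(Z))^3\le d_\sigma(Y,Z).
\end{equation}
\end{theorem}
\begin{proof}
The continuous map $F$ sends the compact convex set $\{Y:Q\le Y\le Q+q^{-p}A^*A\}$ into itself. By Brouwer's theorem there is a solution $X$.

Put $b=\mu(\rho,\sigma)/\rho$ and $C=Q-\sigma I-bA^*A\ge0$. For every $Y>0$ we have $F(Y)\ge Q>\sigma I$ and
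\[
F(Y)-\sigma I=C+A^*(Y^{-p}+bI)A .
\]
Lemmas \ref{thompson}(i) and \ref{key} now give (\ref{contr}) and (\ref{cubic}).

Let $X_0>0$ and $\delta_k=d_\sigma(X_k,X)$ for $k\ge1$. If $\rho<1$, then $\delta_k\to0$ by (\ref{contr}). If $\rho=1$, then $\delta_k$ decreases to a limit $\delta$ with $\delta+\gamma\delta^3\le\delta$, so again $\delta_k\to0$. By Lemma \ref{key}(i), $X_k\to X$. Taking any positive definite solution as $X_0$ shows that it equals $X$.
\end{proof}

The choice $\sigma=pq/(p+1)$ leads to the main theorem.

\begin{theorem}\label{main}
Let $p>1$, $Q\ge qI>0$ and
\begin{equation}\label{cond}
\|A\|^2\le\frac{p^p}{(p-1)^{p+1}}\,q^{p+1}.
\end{equation}
Then Eq.~(\ref{eq}) has exactly one positive definite solution $X$, and (\ref{iter}) converges to $X$ for every $X_0>0$. Furthermore,
\begin{align}
\|F^k(Y)-F^k(Z)\|&\le\rho_0\,\rho_*^{\,k-1}\|Y-Z\|,&& Y,Z\ge qI,\quad k\ge1,\label{lin}\\
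\|X_k-X\|&\le C_p\,q\,k^{-1/2},&& k\ge2.\label{sublin}
\end{align}
If $0<p\le1$, the assertions other than (\ref{sublin}) hold for every $A$.
\end{theorem}
\begin{proof}
Let $\sigma=pq/(p+1)$. For $0<\rho<p$,
\[
q-\sigma=\frac q{p+1},\qquad \frac{\mu(\rho,\sigma)}\rho=\frac{(p-\rho)^{p+1}}{(p+1)\,\rho\,p^pq^p}.
\]
By (\ref{kr}), it follows that (\ref{lmi}) holds whenever $\rho_*\le\rho<p$. Since $\rho_*\le1$, Theorem \ref{LMI} applies with $\rho=\rho_*$. This gives uniqueness and convergence. For $Y,Z\ge qI$, Lemmas \ref{thompson}(ii) and \ref{key}(i) give
\begin{equation}\label{two}
d_\sigma(Y,Z)\le\frac{p+1}q\,\|Y-Z\|,\qquad \|F(Y)-F(Z)\|\le\frac{\rho_0\,q}{p+1}\,d_\sigma(Y,Z).
\end{equation}
To obtain (\ref{lin}), apply the second inequality once, then (\ref{contr}) $k-1$ times, and then the first inequality.

If $p>1$, Theorem \ref{LMI} also applies with $\rho=1$, so (\ref{cubic}) holds for this $\sigma$. Since $X_1^{-p}$ and $X^{-p}$ lie between $0$ and $q^{-p}I$, we have $\|X_2-X\|\le\kappa_pq$. Thus $\delta_k=d_\sigma(X_k,X)\le(p+1)\kappa_p$ for $k\ge2$. By (\ref{cubic}), $\delta_k^2\ge\delta_{k+1}^2(1+\gamma\delta_{k+1}^2)$. As long as $\delta_{k+1}\ne0$, this gives
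\[
\frac1{\delta_{k+1}^2}-\frac1{\delta_k^2}\ge\frac\gamma{1+\gamma\delta_{k+1}^2}\ge\frac{\gamma}{1+\gamma(p+1)^2\kappa_p^2}.
\]
Hence $\delta_k\le C_pk^{-1/2}$ for $k\ge2$. Now (\ref{sublin}) follows from (\ref{two}) and $\rho_0\le p\kappa_p$.
\end{proof}

\begin{rem}
Let $q=\lambda_{\min}(Q)$ and $q'=\lambda_{\max}(Q)$. Condition (\ref{cond}) enlarges the range of $\|A\|^2$ in (\ref{old1}) by the factor $(p/(p-1))^{p+1}$, which exceeds $e$ and tends to infinity as $p\to1$.

Condition (\ref{old2}) also implies (\ref{cond}). With $u=(p-1)y/p$, its last inequality reads $u^{p+1}<q'q^p$. Suppose that $u\ge q$. Then $q'>u$, so $y-q\ge y/p$ and $q'+y/p>y$. The left side of (\ref{old2}) then exceeds $y^{p+1}/p=\overline\kappa$, which is impossible. Hence $u<q$, and this is (\ref{cond}) with strict inequality.
\end{rem}

The converse comes from the familiar period doubling of a decreasing scalar map.

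\begin{theorem}\label{sharp}
Let $p>1$, $n\ge3$, $0<q\le q'$, $0\le\kappa'\le\kappa$ and $\kappa>0$. Consider all pairs $(A,Q)$ of order $n$ such that the extreme eigenvalues of $Q$ are $q,q'$ and those of $A^*A$ are $\kappa',\kappa$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\kappa\le\kappa_pq^{p+1}$.
\item[(b)] For every such pair, Eq.~(\ref{eq}) has exactly one positive definite solution.
\item[(c)] For every such pair, (\ref{iter}) converges for every $X_0>0$.
\end{enumerate}
The same holds for $n=2$ if $q=q'$ and $\kappa=\kappa'$. If (a) fails, some such pair has infinitely many positive definite solutions.
\end{theorem}
\begin{proof}
By Theorem \ref{main}, (a) implies (b) and (c). Suppose that (a) fails, and let $f(x)=q+\kappa x^{-p}$. Then $f'(x_*)=-\rho_*<-1$. The function $f(f(x))-x$ is positive at $q$ and vanishes at $x_*$ with positive derivative. So it has a zero $u\in(q,x_*)$. Put $v=f(u)$; then $v>x_*$ and $f(v)=u$. Take
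\begin{equation}\label{model}
Q=qI_2,\qquad A=\sqrt\kappa\,J,\qquad J=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
\Pi_\theta=\frac12\begin{pmatrix}1&e^{i\theta}\\e^{-i\theta}&1\end{pmatrix}.
\end{equation}
For real $\theta$, the orthogonal projection $\Pi_\theta$ satisfies $J\Pi_\theta J=I-\Pi_\theta$. Hence, for $s,t>0$,
\begin{equation}\label{swap}
F\bigl(s\Pi_\theta+t(I-\Pi_\theta)\bigr)=f(t)\Pi_\theta+f(s)(I-\Pi_\theta).
\end{equation}
So $u\Pi_\theta+v(I-\Pi_\theta)$ is a solution for every $\theta$, and the iterates of $uI$ alternate between $uI$ and $vI$. For $n\ge3$, use $Q\oplus q'I_{n-2}$ and $A\oplus\sqrt{\kappa'}I_{n-2}$; the added block has a scalar solution.
\end{proof}

\begin{rem}\label{rates}
The rates in Theorem \ref{main} are attained. Take (\ref{model}) with $\rho_*\le1$ and $X_0=x_0I$, $x_0\ne x_*$. The errors $e_k=|f^k(x_0)-x_*|$ are nonzero, and $e_{k+1}/e_k\to\rho_*$. If $\rho_*=1$, then $f'(x_*)=-1$, so the first two derivatives of $f(f(x))-x$ vanish at $x_*$. Thus there is a constant $C$ with
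\begin{equation}\label{flat}
|f(f(x))-x|\le C|x-x_*|^3,\qquad x\ge q .
\end{equation}
It follows that $e_{k+2}^{-2}-e_k^{-2}$ is bounded. So $e_k$ is at least a positive multiple of $k^{-1/2}$.
\end{rem}

\section{Residual and perturbation bounds for $X-A^*X^{-p}A=Q$}
In this section $p>0$ and $\rho_*\le1$, and $X$ is the positive definite solution of Eq.~(\ref{eq}). When $\rho_*<1$, put
\[
K=1+\frac{\rho_0}{1-\rho_*}.
\]
We start by bounding the error of an approximate solution in terms of its residual, which need not be small.

\begin{lemma}\label{res}
Let $\widetilde X\ge qI$ and $R=Q+A^*\widetilde X^{-p}A-\widetilde X$.
\begin{enumerate}
\item[(i)] If $\rho_*<1$, then $\|\widetilde X-X\|\le K\|R\|$.
\item[(ii)] If $p>1$ and $\rho_*\le1$, then $\|\widetilde X-X\|\le(1+\rho_0)\|R\|+C_p\,q^{2/3}\|R\|^{1/3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y=F(\widetilde X)=\widetilde X+R$, so that $Y\ge qI$. Since $F^k(\widetilde X)\to X$, inequality (\ref{lin}) gives
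\[
\|\widetilde X-X\|\le\sum_{k\ge0}\|F^k(\widetilde X)-F^k(Y)\|\le\Bigl(1+\rho_0\sum_{k\ge1}\rho_*^{k-1}\Bigr)\|R\|,
\]
which is (i). For (ii), let $\sigma=pq/(p+1)$ and $\delta=d_\sigma(Y,X)$. By (\ref{cubic}), the triangle inequality and (\ref{two}),
\[
\delta+\gamma\delta^3\le d_\sigma(\widetilde X,X)\le\frac{p+1}q\|R\|+\delta .
\]
Hence $\delta^3\le(p+1)\|R\|/(\gamma q)$. Using (\ref{two}) again,
\[
\|\widetilde X-X\|\le\|R\|+\|F(\widetilde X)-F(Y)\|+\|F(Y)-F(X)\|\le(1+\rho_0)\|R\|+\frac{\rho_0\,q}{p+1}\,\delta .
\]
As $\rho_0\le p\kappa_p$, this proves (ii).
\end{proof}

Now let $\widetilde A=A+\Delta A$ and $\widetilde Q=Q+\Delta Q$, and consider
\begin{equation}\label{pert}
\widetilde X-\widetilde A^*\widetilde X^{-p}\widetilde A=\widetilde Q .
\end{equation}

\begin{theorem}\label{pb}
Let $Q\ge qI$ and $\widetilde Q\ge qI$. Let $\widetilde X$ be any positive definite solution of Eq.~(\ref{pert}), and put
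\[
\eta=\|\Delta Q\|+q^{-p}(2\|A\|+\|\Delta A\|)\|\Delta A\| .
\]
\begin{enumerate}
\item[(i)] If $\rho_*<1$, then $\|\widetilde X-X\|\le K\eta$.
\item[(ii)] If $p>1$ and $\rho_*\le1$, then $\|\widetilde X-X\|\le(1+\rho_0)\eta+C_p\,q^{2/3}\eta^{1/3}$. For $\rho_*=1$ the exponent $1/3$ cannot be increased in general.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\widetilde X\ge\widetilde Q\ge qI$, and the residual of $\widetilde X$ in Eq.~(\ref{eq}) is
\[
R=-\Delta Q-\Delta A^*\widetilde X^{-p}A-\widetilde A^*\widetilde X^{-p}\Delta A .
\]
So $\|R\|\le\eta$, and both bounds follow from Lemma \ref{res}.

For the last assertion take (\ref{model}) with $\rho_*=1$, so that $X=x_*I$. Let $\Delta A=0$ and $\Delta Q=\eta\Pi_0$ with $\eta>0$. By the intermediate value theorem there is $s>x_*$ with $s-f(f(s))=\eta$. By (\ref{swap}), $\widetilde X=s\Pi_0+f(s)(I-\Pi_0)$ solves Eq.~(\ref{pert}). By (\ref{flat}), $\|\widetilde X-X\|\ge s-x_*\ge(\eta/C)^{1/3}$.
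\end{proof}

\begin{rem}\label{cmp}
Let $\Delta Q=0$ and $q=\lambda_{\min}(Q)$. Since $\|X\|\ge q$, part (i) gives
\[
\frac{\|\widetilde X-X\|}{\|X\|}\le\Bigl(1+\frac{\rho_0}{1-\rho_*}\Bigr)\frac{(2\|A\|+\|\Delta A\|)\|\Delta A\|}{q^{p+1}} .
\]
The bound of \cite[Theorem 4.2]{Li} is the same expression with $\rho_*$ replaced by $\rho_0$, and it requires $p(\|A\|+\|\Delta A\|)^2<q^{p+1}$. Because $\rho_*<\rho_0$, the new constant is strictly smaller whenever that theorem applies. The new bound also holds for all $\|A\|^2<\kappa_pq^{p+1}$ and all $\Delta A$, even if Eq.~(\ref{pert}) has several solutions.
\end{rem}

\section{Condition number for $X-A^*X^{-p}A=Q$}
As in \cite{Ri,Li}, for positive weights $\zeta,\alpha,\beta$ define
\[
\mathrm{cond}(X)=\lim_{\delta\to0}\ \sup_{\|(\Delta A/\alpha,\,\Delta Q/\beta)\|_F\le\delta}\frac{\|\widetilde X-X\|_F}{\zeta\delta}.
\]
It is governed by the operator $\mathbf VW=W+A^*(\mathbf L_XW)A$ on $\mathcal H^{n\times n}$. Under (\ref{old1}), Li \cite[Section 5]{Li} showed that $\mathbf V$ is invertible and obtained formula (\ref{cn}) below. Both facts extend to the whole range $\rho_*<1$.

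\begin{theorem}
Let $p>0$, $\rho_*<1$ and $B=X^{-p}A$. Then $\mathbf V$ is invertible, $\|\mathbf V^{-1}\|\le K$ in the operator norm induced by $\|\cdot\|$, and
\begin{equation}\label{cn}
\mathrm{cond}(X)=\frac1\zeta\max_{(G,H)\ne0}\frac{\|\mathbf V^{-1}(\beta H+\alpha(B^*G+G^*B))\|_F}{\|(G,H)\|_F},
\end{equation}
where $G$ is an arbitrary complex matrix and $H$ is Hermitian.
\end{theorem}
\begin{proof}
We have $\mathbf V=\mathbf I-F'(X)$. By (\ref{lin}), $\|(F^k)'(Y)\|\le\rho_0\rho_*^{k-1}$ for $Y>qI$. By continuity this also holds at $Y=X$, where $(F^k)'(X)=F'(X)^k$. So the series $\sum_{k\ge0}F'(X)^k$ converges to $\mathbf V^{-1}$ and has norm at most $K$.

The inequality $\rho_*<1$ persists under small changes of $A$ and $q$. Hence, for small perturbations, the solution supplied by the implicit function theorem is the only positive definite solution of Eq.~(\ref{pert}). It satisfies
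\[
\widetilde X-X=\mathbf V^{-1}(\Delta Q+B^*\Delta A+\Delta A^*B)+O(\|(\Delta A,\Delta Q)\|_F^2),
\]
and (\ref{cn}) follows.
\end{proof}

\begin{rem}
For the data (\ref{model}) and $X=x_*I$ we have $\mathbf VW=W+\rho_*JWJ$. This equals $(1-\rho_*)W$ when $W$ has zero diagonal. So $\mathbf V$ is singular at $\rho_*=1$, and $\|\mathbf V^{-1}\|\ge1/(1-\rho_*)$ for $\rho_*<1$. For $p>1$, the bound $K$ is therefore optimal up to the factor $1+p\kappa_p$.
\end{rem}

\section{A unique solution of $X-\sum_{i=1}^mA_i^*X^{-p_i}A_i=Q\;(p_i>1)$}
Lemma \ref{key} does not involve the coefficient matrix, so it can be applied term by term.

\begin{theorem}
Let $p_1,\dots,p_m>1$, and suppose that for some $0<\sigma<\lambda_{\min}(Q)$,
\[
\sigma I+\sum_{i=1}^mb_iA_i^*A_i\le Q,\qquad b_i=\Bigl(\frac{p_i-1}{p_i+1}\Bigr)^{p_i+1}\sigma^{-p_i}.
\]
Then $\Phi(Y)=Q+\sum_iA_i^*Y^{-p_i}A_i$ has exactly one positive definite fixed point, and the iterates of every $Y>0$ converge to it. If all $p_i$ equal $p$, the hypothesis holds whenever $\|\sum_iA_i^*A_i\|\le\kappa_p\lambda_{\min}^{p+1}(Q)$.
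\end{theorem}
\begin{proof}
Brouwer's theorem on $\{Y:Q\le Y\le Q+\sum_iq^{-p_i}A_i^*A_i\}$ gives a fixed point. With $C=Q-\sigma I-\sum_ib_iA_i^*A_i\ge0$,
\[
\Phi(Y)-\sigma I=C+\sum_iA_i^*(Y^{-p_i}+b_iI)A_i .
\]
By Lemmas \ref{thompson}(i) and \ref{key}(iii), $\Phi$ satisfies (\ref{cubic}), with $\gamma$ the least of the constants belonging to $p_1,\dots,p_m$. Convergence and uniqueness follow as in the last paragraph of the proof of Theorem \ref{LMI}. For equal exponents take $q=\lambda_{\min}(Q)$ and $\sigma=pq/(p+1)$, so that $b_i\kappa_pq^{p+1}=q-\sigma$.
\end{proof}

\section{Numerical examples}
All values in this section come from closed formulas.

\begin{example}
Let $Q=I$ and let $A$ be singular. The table lists the ranges of $\|A\|^2$ in which uniqueness is guaranteed.
\begin{center}
\begin{tabular}{lcccc}
\hline
$p$&$3/2$&$2$&$3$&$4$\\ \hline
Conditions (\ref{old1}), (\ref{old2})&$<2/3$&$<1/2$&$<1/3$&$<1/4$\\
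Cheng and Xu \cite{CX}&--&$<1$&--&--\\
Theorem \ref{main}&$\le6\sqrt3$&$\le4$&$\le27/16$&$\le256/243$\\ \hline
\end{tabular}
\end{center}
By Theorem \ref{sharp}, no entry of the last row can be increased when $n\ge3$.
\end{example}

\begin{example}
Let $p=2$ and $q=\lambda_{\min}(Q)=1$. Then $\|A\|^2=x_*^2(x_*-1)$, $\rho_0=2\|A\|^2$ and $\rho_*=2-2/x_*$. The table compares the two perturbation constants of Remark \ref{cmp}. A dash means that \cite[Theorem 4.2]{Li} does not apply.
\begin{center}
\begin{tabular}{lccccc}
\hline
$x_*$&$1.1$&$1.25$&$1.29$&$1.5$&$1.8$\\ \hline
$\|A\|^2$&$0.121$&$0.391$&$0.483$&$1.125$&$2.592$\\
$1/(1-\rho_0)$ in \cite{Li}&$1.319$&$4.571$&$28.72$&--&--\\
$K$ in Theorem \ref{pb}&$1.296$&$2.302$&$2.754$&$7.750$&$47.66$\\ \hline
\end{tabular}
\end{center}
\end{example}

\begin{example}
Theorem \ref{LMI} also uses the relative position of $Q$ and $A^*A$. For $p=2$, $\rho=1$ and $\sigma=2/3$, condition (\ref{lmi}) becomes $\frac23I+\frac1{12}A^*A\le Q$. Let $A$ be singular and $Q=I+\frac1{12}A^*A$. Then $\lambda_{\min}(Q)=1$, and the positive definite solution is unique and globally attracting however large $\|A\|$ is.
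\end{example}

\end{document}
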